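# Algorithms and Hardness for Quantum Bayes Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes risk of a decision problem on tensor-product quantum states is the value of an exponentially large semidefinite program, and it can be exponentially small. We determine, assuming P ≠ NP, for which fixed loss matrices it can be approximated multiplicatively from the local factors. For any fixed number $K$ of product states, we give a deterministic algorithm that computes the minimum error of identifying the state within a factor $1+\varepsilon$. It runs in time $g(K,\varepsilon)N^{O(1)}$ on inputs of length $N$, for a computable function $g$. Only constant factors were known, even for two states. Identification turns out to be essentially the only tractable problem. Every fixed 0–1 loss either reduces to it or is NP-hard to approximate within $2^{N^{1-\delta}}$ for every $\delta>0$, when the local dimension is part of the input. For general non-negative losses, the same criterion separates constant-factor approximability from this hardness. The hard cases include testing a product state against a mixture of two product states, already in local dimension four.

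## 1 Introduction

An observer receives one of $K$ known quantum states, $\rho_j$ with prior probability $\alpha_j$. After a measurement, the observer takes a decision $d$ and pays a loss $c_{dj}\ge0$. With $A_j:=\alpha_j\rho_j$, the least expected loss is the *Bayes risk*

$$R_c(A):=\min_T\ \mathrm{cost}(T,A),\qquad \mathrm{cost}(T,A):=\sum_{d,j}c_{dj}\operatorname{tr}(A_jT_d).\tag{1.1}$$

The minimum is over measurements, that is, families $T_d\succeq0$ with $\sum_dT_d=I$. If each state is a product of $n$ small factors, the risk can decay exponentially in $n$. An informative estimate must then have small relative error.

For diagonal states, (1.1) equals $\sum_x\min_d\sum_jc_{dj}A_j(x)$, the sum of a concave function of $K$ probabilities. Anonymous (2026) gives a fully polynomial-time approximation scheme (FPTAS) for concave functionals of two product distributions. Section H.6 of that paper asks which $K$-ary integrands remain tractable. For a fixed loss matrix there is no classical obstruction (Remark 3.3).

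We study the question for factors that need not commute. There is then no likelihood ratio to track, and for $K\ge3$ no general formula for the optimal measurement is known. The answer depends on the loss.

### 1.1 The Losses

A *classification loss* has one decision per hypothesis, with $c_{jj}=0$ and $c_{dj}>0$ for $d\ne j$. If all mistakes cost 1, the risk is the minimum error of state discrimination (Helstrom, 1976; Yuen et al., 1975), written $\mathrm{Err}(A)$.

Other losses allow one decision to be right for several hypotheses. Call a set of hypotheses *compatible* if some decision has zero loss on all of them. A *conflict* is a minimal incompatible set. A loss is *elementary* if its conflicts of size at least two are exactly the two-element subsets of a single set of hypotheses, which may be empty. Classification losses are elementary.

### 1.2 Our Results

The loss matrix is fixed throughout. The input consists of the priors and the local factors, and $N$ is its length.

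**An approximation scheme (Theorem 4.1).** For every classification loss, a deterministic algorithm approximates $R_c(A)$ on product states within a factor $1+\varepsilon$ in time $g(c,\varepsilon)N^{O(1)}$. The exponent is an absolute constant. The factors may be distinct, singular, or exponentially ill-conditioned, and their dimension is part of the input. The function $g$ is computable but very large, so the scheme is not an FPTAS.

**Hardness of every non-elementary loss (Theorem 5.1).** If $c$ is not elementary, then approximating $R_c$ on product states within $2^{N^{1-\delta}}$ is NP-hard for every $\delta>0$. For one state against a mixture of two, local dimension four suffices. In the remaining basic cases, even deciding $R_c(A)>0$ is NP-hard, with polynomial local dimension.

**A dichotomy (Corollary 5.2).** Every elementary 0–1 loss has an approximation scheme as above, and every elementary loss has a constant-factor approximation. Together with Theorem 5.1, this classifies all losses.

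### 1.3 Techniques and Related Work

Relative approximation of the total variation distance between products was developed by Bhattacharyya et al. (2023) and Feng et al. (2023; 2024). He et al. (2026) approximate the trace distance between product states within a constant factor. A relative estimate of a distance near 1 does not give a relative estimate of the error probability.

For the error itself, Nussbaum and Szkoła (2009) proved a lower bound in terms of a pair of classical distributions. Li (2016) determined the error exponent for many copies of $K$ states. The closest earlier result is that of Cheng and Liu (2026). They show that $\mathrm{Err}$ is within a factor 2 of the Nussbaum–Szkoła error when $K=2$, and is at most four times the sum of the pairwise Nussbaum–Szkoła errors in general; see also Lee and Lami (2026). These classical distributions are products when the states are. The FPTAS of Anonymous (2026) therefore yields a factor $2+\varepsilon$ for two states and $O(K)$ for $K$ states. We know of no earlier factor $1+\varepsilon$.

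Our algorithm rests on two dimension-free statements about arbitrary states.

1. The risk is, up to $1+\varepsilon$, a sum of risks of problems with bounded spectral range. We prove this by gluing their optimal measurements along a chain of subspaces. Orthogonalizing in order of decreasing eigenvalue goes back to the work on multiple Chernoff bounds (see Li, 2016). Averaging over the cut points is the shifting technique of Hochbaum and Maass (1985).
2. On a fixed finite spectrum, the risk is within $1+\varepsilon$ of the trace of one fixed noncommutative polynomial. The polynomial simulates a bounded number of gradient steps.

On product states these traces can be evaluated site by site.

Composite quantum tests can be strictly worse than their pairwise subproblems (Mosonyi et al., 2022). Our first reduction turns a gap of this kind into computational hardness. The second uses Gram matrices, which Johnston et al. (2025) used for the exclusion of pure states, and a sign-change test from the theory of factor width two (Boman et al., 2005).

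**Outline.** Section 2 fixes the model and records basic inequalities. Section 3 describes the structure of losses. Sections 4 and 5 present the algorithm and the hardness theorem. Appendices A and B complete their proofs.

## 2 Preliminaries

All spaces are finite-dimensional. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For a tuple, $\|X\|_2^2:=\sum_d\|X_d\|_2^2$. Scalar functions act on Hermitian operators by functional calculus, and on tuples entrywise. We omit $c$ from $R_c$ when it is clear.

**Definition 2.1 (Product input).** A product input consists of rational priors $\alpha_j\ge0$ and $\ell\times\ell$ density matrices $\rho_{j,s}$ with entries in $\mathbb Q+i\mathbb Q$, for $j\in[K]$ and $s\in[n]$. It represents $A_j=\alpha_j\rho_{j,1}\otimes\cdots\otimes\rho_{j,n}$. Losses are rational and have finitely many decisions.

The reductions use unnormalized positive semidefinite factors of unequal sizes. Rescaling and padding with zeros puts them in this form.

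**Lemma 2.2 (Basic properties).**

(a) *$R$ is monotone in the semidefinite order, positively homogeneous, superadditive, and additive over orthogonal direct sums.*

(b) *Let $A_j=a_ja_j^\dagger$, where $a_j$ has domain $\mathcal K_j$. On $\mathcal K:=\bigoplus_j\mathcal K_j$, let $\Gamma$ have blocks $a_i^\dagger a_j$, and let $C_d:=\bigoplus_jc_{dj}I$. Then*

$$R(A)=R[\Gamma]:=\min\Big\{\sum_d\operatorname{tr}(C_dX_d):\ X_d\succeq0,\ \sum_dX_d=\Gamma\Big\}.$$

(c) *If all losses are at most 1, then $\big|\sqrt{R[\Gamma]}-\sqrt{R[\Gamma']}\big|\le\|\Gamma^{1/2}-\Gamma'^{1/2}\|_2$ for all $\Gamma,\Gamma'\succeq0$ on $\mathcal K$.*

*Proof.* (a) The risk is a minimum of positive linear functionals. On a direct sum, replacing a measurement by its diagonal blocks preserves its cost.

(b) Let $a=[a_1\ \cdots\ a_K]$. A measurement $T$ gives the feasible point $X_d=a^\dagger T_da$ with the same cost. Conversely, let $X$ be feasible and let $a^+$ be the pseudoinverse. The operators $(a^+)^\dagger X_da^+$ sum to the projector onto the range of $a$. Complete them to a measurement on the orthogonal complement. Each $X_d$ is supported on the range of $\Gamma$, so $a^\dagger T_da=X_d$.

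(c) For fixed $T$, the map $a\mapsto(\sum_{d,j}c_{dj}\|T_d^{1/2}a_j\|_2^2)^{1/2}$ is a seminorm bounded by $\|a\|_2$. Take $a=\Gamma^{1/2}$ and $a=\Gamma'^{1/2}$, and minimize over $T$. □

A classification loss is always scaled so that its off-diagonal entries lie in $[\kappa,1]$, with $\kappa>0$. Let $\Pi_j(t)$ be the spectral projector of $A_j$ for eigenvalues greater than $t$. The function

$$\omega(t):=\sum_{i\ne j}\operatorname{tr}\big(\Pi_i(t)\Pi_j(t)\big)$$

is non-increasing. The next lemma is the Nussbaum–Szkoła bound summed over pairs.

**Lemma 2.3 (Lower bound).** *For a classification loss, $\int_0^\infty\omega(t)\,dt\le(4K/\kappa)R(A)$. If $\|A_j\|\le1$ for all $j$, then also $\sum_{i\ne j}\operatorname{tr}(A_iA_j)\le(4K/\kappa)R(A)$.*

*Proof.* Let $T$ be optimal and put $e_j:=\operatorname{tr}A_j(I-T_j)$, so that $\kappa\sum_je_j\le R(A)$. Fix $i\ne j$. Take eigenbases $\{u\}$ of $A_i$ and $\{v\}$ of $A_j$, with eigenvalues $a_u$ and $b_v$. Then

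$$\begin{aligned}e_i+e_j&\ge\operatorname{tr}A_i(I-T_i)^2+\operatorname{tr}A_jT_i^2\\&=\sum_{u,v}\big(a_u|\langle u|I-T_i|v\rangle|^2+b_v|\langle u|T_i|v\rangle|^2\big)\ \ge\ \tfrac12\sum_{u,v}\min(a_u,b_v)|\langle u|v\rangle|^2.\end{aligned}$$

The last sum equals $\int_0^\infty\operatorname{tr}\Pi_i(t)\Pi_j(t)\,dt$. Summing over ordered pairs proves the first claim. The second follows from $ab\le\min(a,b)$ on $[0,1]^2$. □

## 3 Elementary Losses

### 3.1 Why Conflicts Matter

Let $\bar c$ be obtained from $c$ by replacing each positive entry with 1. The risks $R_c$ and $R_{\bar c}$ agree up to constant factors. Moreover, $R_{\bar c}$ depends only on the maximal compatible sets, since a decision with a smaller zero set is dominated.

**Lemma 3.1 (Elementary losses).** *Let $c$ be an elementary 0–1 loss. Let $J_0$ be the set of hypotheses that form singleton conflicts, and let $J$ be the union of the two-element conflicts. Then*

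$$R_c(A)=\sum_{j\in J_0}\operatorname{tr}A_j+\mathrm{Err}\big((A_j)_{j\in J}\big),$$

*where the last term is 0 if $J=\emptyset$.*

*Proof.* Let $F$ contain the remaining hypotheses. A set is compatible exactly when it contains no conflict. So the maximal compatible sets are $F\cup\{j\}$ for $j\in J$, or $F$ alone if $J=\emptyset$. The corresponding decisions always pay on $J_0$, never pay on $F$, and act on $J$ as guesses of $j$. □

**Lemma 3.2 (Three obstructions).** *Suppose $c$ is not elementary. After setting some $A_j$ to zero and requiring some to be equal, its maximal compatible sets form one of the following patterns:*

- *the composite pattern $\{1\},\{2,3\}$;*
- *the triangle $\{1,2\},\{2,3\},\{3,1\}$;*
- *the square $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$.*

*Proof.* Suppose some conflict has at least three members. Discard all other hypotheses, and merge all but two of its members by giving them the same operator. By minimality of the conflict, the result is the triangle.

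Otherwise, consider the graph whose edges are the two-element conflicts. Its edges do not form a single clique. If some component is not a clique, it contains an induced path on three vertices, which gives the composite pattern. If all components are cliques, two of them contain edges. One edge from each gives the square. □

### 3.2 Representative Losses

| Problem | Conflicts | On product states |
|---|---|---|
| Minimum-error discrimination | all pairs | factor $1+\varepsilon$ |
| Unequal misclassification costs | all pairs | factor $1+\varepsilon$ |
| One state against a mixture of two | $\{1,2\},\{1,3\}$ | approximation NP-hard |
| State exclusion, $K\ge3$ (Bandyopadhyay et al., 2014) | $[K]$ | positivity NP-hard |
| Guessing a list of size $r$, $2\le r<K$ | all $(r+1)$-sets | positivity NP-hard |
| Two pairs, with the pair revealed after measuring (Ballester et al., 2008) | $\{1,3\},\{2,4\}$ | positivity NP-hard |

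**Remark 3.3 (Diagonal inputs).** On diagonal inputs, every fixed loss has an FPTAS. Round the nonzero marginal probabilities to powers of $1+\varepsilon/(2n)$. By Lemma 2.2(a), the risk changes by a factor at most $1+\varepsilon$. The vector $(A_j(x))_j$ now takes polynomially many values, and dynamic programming counts the strings $x$ with each value. The hard rows of the table are therefore specific to quantum states.

## 4 The Approximation Scheme

**Theorem 4.1 (Approximation scheme).** *Let $c$ be a classification loss. There is a deterministic algorithm that, given a product input $A$ of length $N$ and a rational $\varepsilon\in(0,1]$, outputs $\widehat R$ with*

$$\frac{R_c(A)}{1+\varepsilon}\le\widehat R\le(1+\varepsilon)R_c(A).$$

*It runs in time $g(c,\varepsilon)N^{O(1)}$, where $g$ is computable and the exponent is absolute.*

In this section and Appendix A, the constants in error terms $O(\cdot)$ are computable from $c$. They never depend on the dimension.

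**Algorithmic idea.** We look at the eigenvalues through a window of constant width on the logarithmic scale. Eigenvectors below the window are dropped. Eigenvectors above it still constrain the measurement, so they are kept with a capped weight. Inside a window, we start gradient descent from the solution that would be optimal if the states were orthogonal. That point lies within $O(\sqrt R)$ of a true optimum, however small $R$ is. A bounded number of steps therefore gives relative accuracy.

### 4.1 Algorithm and Proof

**Setup.** For an integer $\Lambda\ge2$, put $p:=\Lambda^2$. For each integer $h$ define the non-decreasing function

$$\phi_h(x):=\begin{cases}0,&x\le2^h,\\x+\Lambda2^h,&2^h<x\le2^{h+p},\\\Lambda2^{h+p},&x>2^{h+p}.\end{cases}$$

The first two lemmas make no product assumption.

**Lemma 4.2 (Localization).** *Let $w\ge1$ be an integer such that the nonzero eigenvalues of $A_1,\dots,A_K\succeq0$ lie in $(2^{-w},1]$. Then*

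$$\overline R:=\frac1p\sum_{h=-w-p}^{-1}R(\phi_h(A))=\big(1\pm O(\Lambda^{-1/2})\big)R(A).$$

Let $\Sigma\subset(0,1]$ be a finite set of rationals. A *$\Sigma$-tuple* consists of operators $B_j=\sum_{\beta\in\Sigma}\beta E_{j,\beta}$, where the $E_{j,\beta}$ are their spectral projectors and may be zero. A word in these projectors is *mixed* if at least two indices $j$ occur in it.

**Lemma 4.3 (Trace polynomial).** *From $c$, $\Sigma$ and $\varepsilon$ one can compute a rational linear combination $\mathsf P$ of mixed words such that every $\Sigma$-tuple, in every dimension, satisfies*

$$|\operatorname{tr}\mathsf P(E)-R(B)|\le\varepsilon R(B).$$

**Algorithm 1.**

1. Compute $\sum_{i\ne j}\operatorname{tr}(A_iA_j)$ from the local factors. If it is zero, return 0.
2. Absorb each prior into the first factor. Round every nonzero local eigenvalue down to a power of $\theta:=1+\varepsilon/n$. Call the resulting product operators $A'_j$, and choose $w=N^{O(1)}$ as Lemma 4.2 requires.
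3. Set $\Lambda:=2\lceil\varepsilon^{-2}\rceil$. For $-w-p\le h\le-1$, define $B^h$ from $\phi_h(A')/(\Lambda2^{h+p})$ by rounding its nonzero eigenvalues down to powers of $1+\varepsilon$. Before rounding they lie in $[2^{-p},1]$. So all $B^h$ are $\Sigma$-tuples for one set $\Sigma$ that depends only on $\varepsilon$.
4. Compute $\mathsf P$ by Lemma 4.3, and estimate its trace on each $B^h$ by Lemma 4.4 below. Let $\widehat r_h$ be the real part of the estimate.
5. Return $p^{-1}\sum_h\Lambda2^{h+p}\widehat r_h$.

The operators $B^h$ are never written out.

**Lemma 4.4 (Evaluation).** *For $\eta>0$ and an integer $b\ge1$, the trace of a mixed word of length $r$ on $B^h$ can be computed deterministically within $\eta R(B^h)+2^{-b}$ in time $g'(c,\varepsilon,r,\eta)(N+b)^{O(1)}$. Here $g'$ is computable and the exponent is absolute.*

The three lemmas are proved in Appendix A.

**Correctness.** If the sum in step 1 vanishes, the supports are pairwise orthogonal and the risk is zero. Otherwise the sum is a positive rational of polynomial bit length, and Lemma 2.3 gives $R(A)\ge(\kappa/4K)2^{-N^{O(1)}}$.

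We have $A'_j\preceq A_j\preceq e^\varepsilon A'_j$. By Lemmas 2.2(a) and 4.2,

$$\frac1p\sum_h\Lambda2^{h+p}R(B^h)=(1\pm O(\varepsilon))R(A).$$

Choose $\eta$ so that its product with the sum of the absolute coefficients of $\mathsf P$ is at most $\varepsilon$. Choose $b$ so that the additive errors in the output total at most $\varepsilon R(A)$. By the lower bound above, $b$ can be $N^{O(1)}$ plus a constant depending on $c$ and $\varepsilon$. Lemmas 4.3 and 4.4 then show that the output is $(1\pm O(\varepsilon))R(A)$.

There are $w+p$ windows, and $\mathsf P$ does not depend on the input. Rescaling $\varepsilon$ proves Theorem 4.1. □

### 4.2 Applications

Theorem 4.1 applies to $\mathrm{Err}$ for every fixed $K$ and arbitrary priors. For $K=2$ it approximates $1-\frac12\|\rho-\sigma\|_1$, the quantum counterpart of statistical similarity, within a factor $1+\varepsilon$ on product states. By Lemma 3.1 it also covers every elementary 0–1 loss.

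## 5 Generic Hardness

**Theorem 5.1 (Generic hardness).** *Let $c$ be a fixed non-elementary loss and let $\delta>0$. It is NP-hard to approximate $R_c(A)$ within a factor $2^{N^{1-\delta}}$ on product inputs. More precisely:*

(a) *For the composite pattern, this holds with local dimension 4.*

(b) *For the triangle and the square, deciding whether $R_c(A)>0$ is NP-hard when the local dimension is part of the input.*

By Lemma 3.2, it suffices to prove (a) and (b) for 0–1 losses. We prove (a) here and (b) in Appendix B.

**Construction.** Take a 3-CNF formula with $n$ variables and $m$ clauses, each clause on three distinct variables. Number the $2n$ pairs (variable, value) by $i=1,\dots,2n$. With $G:=(2n)^4+1$, give pair $i$ the label

$$w_i:=i+Gi^2+G^2i^3+G^3.$$

The base-$G$ digits of a subset sum reveal the size of the subset and its first three power sums. Hence no other subset has the same sum as a given triple.

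Let $\tau:=3\sum_iw_i$. Label each clause by $\tau$ minus the labels of the three pairs that falsify it. An assignment $x$ selects $n$ of the $w_i$. List these with the $m$ clause labels as $\lambda_1,\dots,\lambda_{n'}$, where $n':=n+m$, and put

$$L_x(y):=\sum_sy_s\lambda_s-\tau\qquad(y\in\{0,1\}^{n'}).$$

A subset with no clause label has sum at most $\tau/3$. A subset with two or more has sum at least $4\tau/3$. It follows that

$$L_x\text{ has a zero}\iff x\text{ falsifies some clause.}\tag{5.1}$$

Let $q\ge n'$ be an integer, and put $t:=4^q$ and $M:=t2^{n'}$. In $\mathbb C^2$ take the nearly parallel basis

$$f_0:=|0\rangle,\qquad f_1:=|0\rangle+2^{-q}|1\rangle.$$

Let $H(\lambda)$ be the positive definite matrix whose quadratic form at $v_0f_0+v_1f_1$ is $|v_0|^2+M^\lambda|v_1|^2$. Define three product operators by the following factors.

| | $A_1$ | $A_2$ | $A_3$ |
|---|---|---|---|
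| scalar | $t$ | $M^{-\tau}$ | $M^{\tau}$ |
| variable with labels $\lambda,\lambda'$ | $f_0f_0^\dagger\oplus f_0f_0^\dagger$ | $H(\lambda)\oplus H(\lambda')$ | $H(-\lambda)\oplus H(-\lambda')$ |
| clause with label $\lambda$ | $f_0f_0^\dagger$ | $H(\lambda)$ | $H(-\lambda)$ |

**Analysis.** The risk is

$$\min_{0\preceq T\preceq I}\ \operatorname{tr}A_1(I-T)+\operatorname{tr}(A_2+A_3)T.$$

It is a sum over blocks indexed by assignments $x$. In block $x$ we have $A_1=t\,aa^\dagger$ with $a:=|0\cdots0\rangle$. Put $f_y:=\bigotimes_sf_{y_s}$. For $v=\sum_yv_yf_y$,

$$\langle a,v\rangle=\sum_yv_y,\qquad\langle v,(A_2+A_3)v\rangle=\sum_y\big(M^{L_x(y)}+M^{-L_x(y)}\big)|v_y|^2.$$

Suppose $x$ satisfies the formula. By (5.1), every coefficient in the last sum is at least $M$. Cauchy–Schwarz gives $A_2+A_3\succeq A_1$ on the block, so the block has risk at least $\operatorname{tr}A_1=t$.

Suppose instead that $L_x(y)=0$ for some $y$. Let $T$ project onto $f_y$. Since $1\le\|f_y\|^2\le(1+1/t)^{n'}$, the block has risk at most

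$$t\big(1-\|f_y\|^{-2}\big)+2\le n'+2.$$

Thus the total risk is at least $4^q$ for a satisfiable formula and at most $2^n(n'+2)$ otherwise. The labels are polynomially bounded, so $N\le q\cdot\mathrm{poly}(n,m)$, also after normalization. Taking $q$ to be a large enough polynomial makes the gap exceed any fixed multiple of $2^{2N^{1-\delta}}$. This proves (a). □

### 5.1 Applications

**Corollary 5.2 (Dichotomy).** *Fix a loss $c$, and consider product inputs of unrestricted local dimension.*

- *If $c$ is elementary, then $R_c$ has a deterministic polynomial-time constant-factor approximation. If $c$ is also a 0–1 loss or a classification loss, then $R_c$ has a scheme as in Theorem 4.1.*
- *If $c$ is not elementary, then approximating $R_c$ within $2^{N^{1-\delta}}$ is NP-hard for every $\delta>0$.*

*Proof.* Combine Theorems 4.1 and 5.1 with Lemma 3.1 and the comparison between $R_c$ and $R_{\bar c}$. □

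The triangle case also shows that it is coNP-hard to decide whether three product states are antidistinguishable, that is, whether some measurement always rules one of them out.

## 6 Conclusion

For a fixed loss on product states, the zero pattern decides whether the Bayes risk can be approximated multiplicatively. Identifying the state admits every fixed relative accuracy. A composite hypothesis, a conflict of size three or more, or two separate conflicts make even an exponentially crude estimate NP-hard.

The arguments here leave three points unsettled. They do not give polynomial dependence on $K$. They give only a constant factor for elementary losses that are neither 0–1 losses nor classification losses. They do not show hardness of the triangle or the square in bounded local dimension.

## A Proofs for Section 4

### A.1 Proof of Localization

Two measurements that both identify a family of subspaces well must nearly agree on their span.

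**Lemma A.1 (Rigidity).** *Let $\Pi_1,\dots,\Pi_K$ be projectors, let $P$ project onto the sum of their ranges, and put $\omega:=\sum_{i\ne j}\operatorname{tr}\Pi_i\Pi_j$. For a measurement $T$ put $e(T):=\sum_j\operatorname{tr}\Pi_j(I-T_j)$. Any two measurements satisfy*

$$\sum_d\|(T_d^{1/2}-T_d'^{1/2})P\|_2^2\le6K\big(e(T)+e(T')\big)+12\omega.$$

*Proof.* Let $S:=\sum_j\Pi_j$. We have $\operatorname{tr}S^2=\operatorname{tr}S+\omega$, $SP=S$, and $\operatorname{tr}P\le\operatorname{tr}S$. Hence $\|S-P\|_2^2\le\omega$.

Let $V:=\sum_d|d\rangle\otimes T_d^{1/2}$, an isometry, and define $V'$ likewise. Since $T_j^{1/2}\succeq T_j$,

$$\|V\Pi_j-|j\rangle\otimes\Pi_j\|_2^2=2\operatorname{tr}\Pi_j(I-T_j^{1/2})\le2\operatorname{tr}\Pi_j(I-T_j).$$

Therefore $\|VS-\sum_j|j\rangle\otimes\Pi_j\|_2\le\sqrt{2Ke(T)}$, and similarly for $V'$. It follows that

$$\|(V-V')P\|_2\le\sqrt{2Ke(T)}+\sqrt{2Ke(T')}+2\sqrt\omega.$$

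Squaring gives the claim. □

*Proof of Lemma 4.2.* Write $R:=R(A)$.

**Upper bound.** Each $x>0$ satisfies $2^h<x\le2^{h+p}$ for exactly $p$ integers $h$. The remaining contributions to $\sum_h\phi_h(x)$ form two geometric series, each at most $2\Lambda x$. So $\sum_h\phi_h(x)\le(p+4\Lambda)x$. Superadditivity and monotonicity give $\overline R\le(1+4/\Lambda)R$.

**Gluing.** For the lower bound we may assume that $\Lambda$ exceeds a constant depending on $c$. Fix a residue $o$ modulo $p$, and call the numbers $2^h$ with $h\equiv o$ *cuts*. Let $s_0>\dots>s_m$ be the consecutive cuts from the least one that is at least 1 to the greatest one that is at most $2^{-w}$.

Put $\Pi_j^k:=\Pi_j(s_k)$. Let $P_k$ project onto the sum of the ranges of $\Pi_1^k,\dots,\Pi_K^k$. Then $0=P_0\preceq\dots\preceq P_m$. For $0\le k<m$ define

$$\Delta_k:=P_{k+1}-P_k,\qquad W_j^k:=(A_j+\Lambda s_{k+1}I)(\Pi_j^{k+1}-\Pi_j^k).$$

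We have $\|W_j^k\|\le2s_k$. If $2^h=s_{k+1}$, then

$$\phi_h(A_j)=W_j^k+\Lambda s_k\Pi_j^k.$$

Let $r_k$ be the risk of this tuple, let $T^k$ be an optimal measurement for it, and put $R_o:=\sum_kr_k$. Define a measurement by

$$T_d:=\sum_k\Delta_kT_d^k\Delta_k,$$

with $I-P_m$ added to $T_1$. Let $X$ be its cost on the operators $W_j:=\sum_kW_j^k$. Since $W_j\succeq A_j$, we have $R\le X$.

**The effect on one window.** Fix $k$ and abbreviate

$$P:=P_k,\quad Q:=I-P,\quad V_d:=T_d^{1/2},\quad U_d:=(T_d^k)^{1/2},\quad Y_d^k:=(U_d-V_d)P.$$

The operator $V_d$ commutes with $P$, so $PU_dQ=(QY_d^k)^\dagger$. Let $b:=(W_j^k)^{1/2}$. Its range lies in that of $P_{k+1}$, so $Qb=\Delta_kb$. Hence

$$\|V_db\|_2^2=\|V_dPb\|_2^2+\|U_dQb\|_2^2=\|V_dPb+QU_dQb\|_2^2+\|PU_dQb\|_2^2.$$

Also $V_dPb+QU_dQb=U_db-Y_d^kb-PU_dQb$. Therefore

$$\|V_db\|_2\le\|U_db\|_2+3\sqrt{2s_k}\,\|Y_d^k\|_2.$$

Apply Minkowski's inequality over $(k,d,j)$ with weights $c_{dj}\le1$. The cost of $T^k$ on $W^k$ is at most $r_k$, so

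$$\sqrt X\le\sqrt{R_o}+3\Big(2K\sum_ks_k\|Y^k\|_2^2\Big)^{1/2}.\tag{A.1}$$

**Summing the disturbances.** Let $e_k(\cdot)$ be the quantity of Lemma A.1 for the projectors $\Pi_j^k$. The capped term $\Lambda s_k\Pi_j^k$ gives

$$\kappa\Lambda s_ke_k(T^k)\le r_k.$$

On the range of $\Pi_j^{i+1}-\Pi_j^i$, the operator $\sum_ks_k\Pi_j^k$ is at most $2s_{i+1}$. Hence $\Lambda\sum_ks_k\Pi_j^k\preceq2W_j$, and

$$\kappa\Lambda\sum_ks_ke_k(T)\le2X.$$

Put $\Omega_o:=\sum_ks_k\omega(s_k)$. Lemma A.1 now gives

$$\sum_ks_k\|Y^k\|_2^2=O\big((X+R_o)/\Lambda+\Omega_o\big).$$

Insert this in (A.1) and move the term containing $X$ to the left:

$$\sqrt R\le\sqrt X\le\big(1+O(\Lambda^{-1/2})\big)\sqrt{R_o}+O\big(\sqrt{\Omega_o}\big).\tag{A.2}$$

**Averaging.** The mean of $R_o$ over the $p$ residues is at most $\overline R$. Since $\omega$ is non-increasing, Lemma 2.3 bounds the mean of $\Omega_o$ by

$$\frac1p\sum_{h\in\mathbb Z}2^h\omega(2^h)\le\frac2p\int_0^\infty\omega(t)\,dt=O(R/\Lambda^2).$$

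Average (A.2) and use concavity of the square root. This gives

$$\sqrt R\le(1+O(\Lambda^{-1/2}))\sqrt{\overline R}+O(\sqrt R/\Lambda),$$

which is the lower bound. □

### A.2 Proof of the Trace Polynomial Lemma

Write $R:=R(B)$ and $\gamma:=\min\Sigma$. Apply Lemma 2.2(b) with $\mathcal K_j$ the range of $B_j$ and $\Gamma_{ij}=B_i^{1/2}B_j^{1/2}$. Then $\|\Gamma\|\le K$.

Let $X_d^0$ equal $B_d$ in block $(d,d)$ and zero elsewhere. Put $\Gamma^0:=\sum_dX_d^0$, so $\Gamma^0\succeq\gamma I$. By Lemma 2.3,

$$\sigma^2:=\|\Gamma-\Gamma^0\|_2^2=\sum_{i\ne j}\operatorname{tr}B_iB_j=O(R).\tag{A.3}$$

For a rational $\mu\ge1$, consider the penalized objective

$$F(X):=\sum_d\operatorname{tr}(C_dX_d)+\mu\Big\|\sum_dX_d-\Gamma\Big\|_2^2$$

on tuples $X_d\succeq0$. All parameters below are chosen from $c,\Sigma,\varepsilon$ alone.

**Step 1: the penalty loses little.** Suppose $F(X)\le R$, and put $\Gamma':=\sum_dX_d$. Then $\|\Gamma-\Gamma'\|_2^2\le R/\mu$. Take eigenbases $\{u\}$ of $\Gamma$ and $\{v\}$ of $\Gamma'$, with eigenvalues $\lambda_u$ and $\lambda'_v$. For every real function $\psi$,

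$$\|\psi(\Gamma)-\psi(\Gamma')\|_2^2=\sum_{u,v}|\langle u|v\rangle|^2\big(\psi(\lambda_u)-\psi(\lambda'_v)\big)^2.\tag{A.4}$$

If $\lambda_u<\gamma/2$, then $\|(\Gamma^0-\Gamma)u\|\ge\gamma/2$. So there are at most $4\sigma^2/\gamma^2$ such $u$. For them, use $(\sqrt\lambda-\sqrt{\lambda'})^2\le|\lambda-\lambda'|$ and Cauchy–Schwarz. For the others, use $(\sqrt\lambda-\sqrt{\lambda'})^2\le2(\lambda-\lambda')^2/\gamma$. This yields

$$\|\Gamma^{1/2}-\Gamma'^{1/2}\|_2^2\le\frac{2\sigma}\gamma\sqrt{\frac R\mu}+\frac{2R}{\gamma\mu}=O\Big(\frac R{\gamma\sqrt\mu}\Big).$$

Since $F(X)\ge R[\Gamma']$, Lemma 2.2(c) lets us fix $\mu$ so that

$$F(X)\ge(1-\varepsilon)R\quad\text{for every positive semidefinite tuple }X.\tag{A.5}$$

**Step 2: a bounded number of gradient steps.** Let $X^*$ attain $R[\Gamma]$, so $F(X^*)=R$. Let $I_d$ project onto $\mathcal K_d$. Since $X_d^*\preceq KI$,

$$\sum_d\|X_d^*(I-I_d)\|_2^2\le K\sum_d\operatorname{tr}X_d^*(I-I_d)\le KR/\kappa.$$

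This bounds all blocks of $X_d^*$ except $(d,d)$. For that block, $I_dX_d^*I_d-X_d^0=-\sum_{d'\ne d}I_dX_{d'}^*I_d$. Hence $\|X^*-X^0\|_2^2=O(R)$.

The function $F$ is convex and its gradient is $2\mu K$-Lipschitz. With $z_+:=\max(z,0)$, projected gradient descent reads

$$X^{i+1}:=Z(X^i)_+,\qquad Z_d(X):=X_d-\frac{C_d}{2\mu K}-\frac1K\Big(\sum_{d'}X_{d'}-\Gamma\Big).$$

The standard one-step inequality (Beck and Teboulle, 2009, Lemma 2.3) states that every positive semidefinite tuple $Y$ satisfies

$$F(X^{i+1})-F(Y)\le\mu K\big(\|X^i-Y\|_2^2-\|X^{i+1}-Y\|_2^2\big).$$

Taking $Y=X^i$ shows that $F(X^i)$ is non-increasing. Taking $Y=X^*$ and summing gives $F(X^t)\le R+O(\mu R/t)$. With (A.5), we can fix $t\ge1$ so that

$$|F(X^t)-R|\le\varepsilon R.\tag{A.6}$$

**Step 3: the iterates stay near a finite spectrum.** Put $Z_d^0:=X_d^0-C_d/(2\mu K)$. Then $(Z^0)_+=X^0$. The spectrum of each $Z_d^0$ lies in the finite set

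$$\Sigma':=\Sigma\cup\{-c_{dj}/(2\mu K):d\ne j\}\subset[-1,1]\setminus\{0\}.$$

The map $Z$ is nonexpansive in $\|\cdot\|_2$, because its linear part is an orthogonal projection. The map $(\cdot)_+$ is nonexpansive by (A.4), which holds for any two Hermitian operators. Also $\|Z(X^0)-Z^0\|_2\le\sigma$. By induction,

$$\|Z(X^i)-Z^0\|_2\le(i+1)\sigma.\tag{A.7}$$

**Step 4: polynomial iterates.** Let $\psi$ be $z_+$ or $\sqrt{z_+}$. For each $\delta\in(0,1]$ we can compute a real polynomial $q$ with

$$|q(z)-\psi(z)|\le\delta\operatorname{dist}(z,\Sigma')\qquad(|z|\le9^t).\tag{A.8}$$

To do so, subtract from $\psi$ its Lagrange interpolant on $\Sigma'$ and divide by $\prod_{\beta\in\Sigma'}(z-\beta)$. The quotient is a computable continuous function, since $\psi$ is smooth near $\Sigma'$. Approximate it uniformly by a polynomial, then undo the two operations.

If $u$ is a unit eigenvector of a Hermitian $H$ with eigenvalue $z$, then $\|(H-Z_d^0)u\|\ge\operatorname{dist}(z,\Sigma')$. So for $\|H\|\le9^t$, inequality (A.8) gives

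$$\|q(H)-\psi(H)\|_2\le\delta\|H-Z_d^0\|_2.\tag{A.9}$$

Choose $q_1$ for $\sqrt{z_+}$ with tolerance $\varepsilon/t$, and let $L$ be its Lipschitz constant on $[-9^t,9^t]$. Then choose $q_2$ for $z_+$ with a tolerance $\delta$ to be fixed. Define

$$\widetilde X^0:=X^0,\qquad\widetilde X^{i+1}:=q_2(Z(\widetilde X^i)).$$

We have $\|Z_d(X)\|\le2\max_{d'}\|X_{d'}\|+2$, and $|q_2(z)|\le2|z|+1$ on the interval. By induction, both kinds of iterate have operator norm at most $9^i$ at step $i$. Thus all arguments of $q_1$ and $q_2$ have norm at most $9^t$.

Let $\xi_i:=\|\widetilde X^i-X^i\|_2$. By (A.7) and (A.9), $\xi_{i+1}\le\xi_i+\delta(\xi_i+t\sigma)$ for $i<t$. Hence

$$\xi_i\le\big((1+\delta)^t-1\big)t\sigma\qquad(i\le t).$$

Define

$$\widetilde F:=\sum_d\big\|C_d^{1/2}q_1(Z_d(\widetilde X^{t-1}))\big\|_2^2+\mu\Big\|\sum_d\widetilde X_d^t-\Gamma\Big\|_2^2.$$

The same expression with exact iterates, and with $\sqrt{z_+}$ in place of $q_1$, equals $F(X^t)$. The triangle inequality, (A.4), (A.7) and (A.9) give

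$$\Big|\sqrt{\widetilde F}-\sqrt{F(X^t)}\Big|\le\varepsilon\sigma+L\xi_{t-1}+\sqrt{\mu K}\,\xi_t.$$

Fix $\delta$ so that the right side is at most $2\varepsilon\sigma$. By (A.3) and (A.6), $\widetilde F=(1\pm O(\varepsilon))R$.

**Step 5: only mixed words remain.** The number $\widetilde F$ is the trace of a fixed polynomial in $\Gamma$, the $X_d^0$ and the $C_d$. Expanding in blocks writes it as a fixed linear combination of traces of nonempty words in the $E_{j,\beta}$.

A word with a single index $j$ is either zero or one projector $E_{j,\beta}$. The total coefficient of $\operatorname{tr}E_{j,\beta}$ is the value of $\widetilde F$ on the one-dimensional tuple with $B_j=\beta$ and all other operators zero. That tuple has risk zero, so the coefficient vanishes.

Read cyclically, a mixed word changes index at least twice. Doubling each letter makes two such changes disjoint. Its trace therefore has the form

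$$\operatorname{tr}(E_1E_2\,Y\,E_3E_4\,Y'),$$

where $E_1,E_2$ have different indices, as do $E_3,E_4$, and $Y,Y'$ are products of projectors. By (A.3), $\|E_1E_2\|_2$ and $\|E_3E_4\|_2$ are at most $\sigma/\gamma$. For arbitrary operators $Y,Y'$, Hölder's inequality gives

$$|\operatorname{tr}(E_1E_2YE_3E_4Y')|\le O(R/\gamma^2)\,\|Y\|\,\|Y'\|.\tag{A.10}$$

In particular, the coefficients can be rounded to rationals at a total cost of $\varepsilon R$. Rescaling $\varepsilon$ proves Lemma 4.3. □

### A.3 Evaluation and Running Time

The nonzero eigenvalues of $A'_j$ are $\theta^{-u}$ with $0\le u\le m$, where $m=N^{O(1)}/\varepsilon$. Let $F_{j,u}$ be the corresponding projectors, and let $F_{j,s,u}$ be those of the factor at site $s$. Then

$$G_j(z):=\sum_uz^uF_{j,u}=\bigotimes_s\Big(\sum_uz^uF_{j,s,u}\Big).$$

So the trace of any product of operators $G_j(z)$ is a product of $n$ local traces.

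Since $\phi_h$ and the rounding are monotone, each $E_{j,\beta}$ equals $\sum_{u\in J}F_{j,u}$ for an interval $J$. Fourier inversion over the $(m+1)$-st roots of unity gives

$$\mathbf 1_J(u)=\sum_za_zz^u,\qquad E_{j,\beta}=\sum_za_zG_j(z).$$

Summing the geometric series that defines $a_z$ gives $\sum_z|a_z|=O(\log m)$.

We sparsify this expansion by sampling, as in Bruck and Smolensky (1992). Draw $O(\zeta^{-2}\log^3m)$ roots with probabilities proportional to $|a_z|$, and form the unbiased average. By Hoeffding's inequality and a union bound, with probability at least $1/2$ it is within $\zeta$ of $\mathbf 1_J(u)$ at all $m+1$ points. The method of conditional expectations, applied to the exponential moments in that bound (Raghavan, 1988), finds such a sample in deterministic time $\mathrm{poly}(m,1/\zeta)$. The resulting combination of the $G_j(z)$ is within $\zeta$ of $E_{j,\beta}$ in operator norm.

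Write the given mixed word as in (A.10). Use the exact expansions for $E_1,\dots,E_4$, and the sparse ones for the at most $2r$ letters of $Y$ and $Y'$. By (A.10), the error is

$$O(R(B^h)/\gamma^2)\big((1+\zeta)^{2r}-1\big).$$

This is at most $\eta R(B^h)$ for a suitable $\zeta$ depending only on $c,\varepsilon,r,\eta$. Since $(\log m)^k\le k!\,m$, the number of product traces is at most

$$(m+1)^4\,O(\zeta^{-2}\log^3m)^{2r}\le g''(r,\zeta)\,m^5$$

for a computable $g''$.

The local eigenvalues are algebraic numbers of polynomial degree and bit size. Standard root isolation compares them with the powers of $\theta$ and computes their projectors to any precision in polynomial time. Each product trace has modulus at most $\ell^n$. Hence $b+N^{O(1)}$ bits of working precision, plus a constant depending on $c,\varepsilon,r,\eta$, keep the numerical error below $2^{-b}$. This proves Lemma 4.4. □

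## B Proof of Theorem 5.1(b)

We reduce from Max-Cut (Garey et al., 1976). The input is a simple graph on $[n]$ with $m\ge1$ edges and an integer $1\le k\le m$. The question is whether some $x\in\{\pm1\}^n$ has $\mathrm{cut}(x)\ge k$.

**Encoding cuts in a functional of product measures.** Put

$$\zeta:=\frac1{100n},\qquad\theta:=1-\frac\zeta m,\qquad h(u):=\frac1{1-\theta^u/2}.$$

For vectors $\nu_1,\dots,\nu_n$ indexed by $\{0,\dots,m\}$, define the symmetric multilinear form

$$\Phi(\nu_1,\dots,\nu_n):=\sum_{u_1,\dots,u_n}h(u_1+\dots+u_n)\prod_s\nu_s(u_s).$$

On rational vectors it is computable exactly in polynomial time by convolution. Let $\pi$ be the uniform probability vector, and put $\langle\nu,\nu'\rangle:=\Phi(\nu,\nu',\pi,\dots,\pi)$. With $\widehat\nu(z):=\sum_u\nu(u)z^u$, expanding $h$ as a geometric series gives

$$\langle\nu,\nu\rangle=\sum_{i\ge0}2^{-i}\,\widehat\pi(\theta^i)^{n-2}\,\widehat\nu(\theta^i)^2.$$

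A nonzero polynomial has finitely many roots, so this form is positive definite. Rational Gram–Schmidt orthogonalization gives, in polynomial time, an orthogonal basis consisting of $\pi$ and one vector $b_e$ for each edge $e$.

Start with $\nu_s=0$ for every vertex. For each edge $e=\{s,s'\}$ with $s<s'$, add $b_e$ to $\nu_s$ and add $-b_e/\langle b_e,b_e\rangle$ to $\nu_{s'}$. Then $\langle\nu_s,\pi\rangle=0$. For $s\ne s'$, the product $\langle\nu_s,\nu_{s'}\rangle$ is $-1$ on edges and 0 otherwise.

For $0<\eta\le1$, put $\pi_{s,\pm}:=\pi\pm\eta\nu_s$. By multilinearity,

$$\Psi(x):=\Phi(\pi_{1,x_1},\dots,\pi_{n,x_n})=\langle\pi,\pi\rangle+\eta^2\big(2\,\mathrm{cut}(x)-m\big)+\mathrm{rem}(x),$$

where $|\mathrm{rem}(x)|\le2\eta^3\prod_s(1+\|\nu_s\|_1)$. Choose a rational $\eta$ of polynomial bit length such that:

- $|\mathrm{rem}(x)|<\eta^2$ for all $x$;
- every $\pi_{s,\pm}$ is positive and has total mass at most $1+\zeta$;
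- $\eta^2(m+1)\le0.01$.

With $\lambda:=\langle\pi,\pi\rangle+\eta^2(2k-m-1)$, we obtain

$$\Psi(x)>\lambda\iff\mathrm{cut}(x)\ge k.\tag{B.1}$$

Since $\theta^{nm}\ge0.99$, we have $\langle\pi,\pi\rangle\ge1.98$ and hence $\lambda\ge1.9$.

**Construction.** We specify local Gram matrices by their quadratic forms. The variable $v_j$ belongs to hypothesis $j$. For the triangle, read $v_4$ as $v_3$.

At site 0 all variables are scalars. With $\beta:=(1-\zeta)^{-n}\le1/0.99$, the form is

$$|v_1|^2+|v_2|^2+\operatorname{Re}\bar v_1v_2+2\beta\operatorname{Re}(\bar v_4v_1+\bar v_3v_2)+\lambda(|v_3|^2+|v_4|^2)+|v_3-v_4|^2.$$

For the square, it is invariant under exchanging $(v_1,v_4)$ with $(v_2,v_3)$. On the symmetric and antisymmetric subspaces its matrices are

$$\begin{pmatrix}3&2\beta\\2\beta&2\lambda\end{pmatrix},\qquad\begin{pmatrix}1&2\beta\\2\beta&2\lambda+4\end{pmatrix}.$$

Both are positive definite. The triangle form is a restriction of this one, so it is positive too.

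At site $s\in[n]$, the Gram matrix is the direct sum of two blocks, one for each sign $x_s$. In each block, $v_1$ and $v_2$ are functions of $u\in\{0,\dots,m\}$, and the other variables are scalars. Let $z:=v_3$ for the triangle and $z:=v_3+v_4$ for the square. The form is

$$|z|^2+\sum_u\pi_{s,x_s}(u)\Big(|v_1|^2+|v_2|^2+2\theta^u\operatorname{Re}\bar v_1v_2+2(1-\zeta)\operatorname{Re}\bar z(v_1+v_2)\Big).$$

Since $1-\zeta\le\theta^u\le1$, the first three terms in the bracket are at least $(1-\zeta)|v_1+v_2|^2$. So the bracket is at least $-(1-\zeta)|z|^2$. The total mass is at most $1+\zeta$, and hence the form is non-negative.

Every rational positive semidefinite matrix can be written as $a^\dagger a$ with $a$ rational, in polynomial time. Take an $LDL^{\mathsf T}$ decomposition, and write each pivot $r/r'$ as $rr'/r'^2$. The binary expansion of $rr'$ expresses it as a sum of polynomially many integer squares.

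Factor each local Gram matrix in this way. If $a_{j,s}$ is the column block of hypothesis $j$ at site $s$, put

$$A_j:=\bigotimes_{s=0}^na_{j,s}a_{j,s}^\dagger.$$

The blocks $\Gamma_{ij}$ of the global Gram matrix are the tensor products of the local blocks. Thus $\Gamma=\bigoplus_x\Gamma_x$. For $u=(u_1,\dots,u_n)$ put

$$\pi_x(u):=\prod_s\pi_{s,x_s}(u_s),\qquad a(u):=\tfrac12\theta^{u_1+\dots+u_n}.$$

The form of $\Gamma_x$ is

$$\begin{aligned}&\sum_u\pi_x(u)\Big(|v_1|^2+|v_2|^2+2a\operatorname{Re}\bar v_1v_2+2\operatorname{Re}(\bar v_4v_1+\bar v_3v_2)\Big)\\&\qquad+\lambda(|v_3|^2+|v_4|^2)+|v_3-v_4|^2,\end{aligned}\tag{B.2}$$

and $\Psi(x)=\sum_u\pi_x(u)/(1-a(u))$.

By Lemma 2.2(b), the risk is zero exactly when $\Gamma$ is a sum of positive semidefinite matrices, each supported on one compatible pair.

**No large cut implies zero risk.** Suppose $\Psi(x)\le\lambda$ for every $x$. The form (B.2) is the sum of the four forms

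$$\sum_u\pi_x\,a\,|v_1+v_2|^2,\qquad|v_3-v_4|^2,$$

$$\sum_u\pi_x\big((1-a)|v_1|^2+2\operatorname{Re}\bar v_4v_1\big)+\lambda|v_4|^2,$$

$$\sum_u\pi_x\big((1-a)|v_2|^2+2\operatorname{Re}\bar v_3v_2\big)+\lambda|v_3|^2.$$

Each is supported on a compatible pair. Completing the square bounds the last two below by $(\lambda-\Psi(x))|v_4|^2$ and $(\lambda-\Psi(x))|v_3|^2$. All four are therefore non-negative, and the risk is zero.

**Zero risk implies no large cut.** Suppose $\Gamma$ has such a decomposition. Only the summand on $\{1,2\}$ contributes to the block $\Gamma_{12}$. Negating the off-diagonal blocks of that summand preserves its positivity. So (B.2) remains non-negative when the sign of the term $2a\operatorname{Re}\bar v_1v_2$ is reversed. Evaluate the modified form at

$$v_1=v_2=-\frac1{1-a},\qquad v_3=v_4=1.$$

Its value is $2(\lambda-\Psi(x))$. Hence $\Psi(x)\le\lambda$ for every $x$.

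By (B.1), the risk is positive exactly when the graph has a cut of size at least $k$. Any multiplicative approximation distinguishes zero from a positive value, which completes the proof of Theorem 5.1. □
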